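# Which Risk Criteria Can Be Learned on Gaussian Bandits? Four Regret Rates and a Lower Bound from Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware bandit algorithms are usually analysed one risk measure at a time, or under a continuity assumption that hard risk constraints violate. We determine how far a unifying theory can extend. For an arbitrary ranking of Gaussian loss distributions, the best instance-dependent regret is bounded, logarithmic, barely above logarithmic, or linear. We give necessary and sufficient conditions for each case. Logarithmic regret is possible exactly when the ties of the ranking can be broken to make it lower semicontinuous. Even then, the classical instance-dependent lower bound may be unattainable. We prove a stronger lower bound, in which distributions tied with the optimal arm count as alternatives, and match it with a single policy. For risk-constrained CVaR bandits, we also show that infeasibility regret on its own can be bounded rather than logarithmic.

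## 1 Introduction

In a multi-armed bandit (MAB), a learner repeatedly selects one of $K$ unknown loss distributions and observes a sample from it. A risk-neutral learner ranks these distributions by their means. A risk-aware learner may rank them by Conditional Value at Risk (CVaR), or by the mean subject to a CVaR constraint.

Chang, Zhu and Tan (2020) study the constrained problem for Gaussian arms. They define three regrets, each with its own notion of consistency, and state logarithmic upper and lower bounds. They suggest that tight bounds extend to criteria of the form $af(\mu)+bg(\sigma^2)$, and they anticipate a unifying theory of risk measures for Gaussian bandits.

Such a theory has to accommodate jumps and large classes of ties. Their constrained ranking jumps at the risk threshold, and their infeasibility regret treats all feasible arms as equally good. This paper therefore allows *every* ranking, and identifies exactly those for which logarithmic and tight regret bounds exist.

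### 1.1 Related Work

The classical lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Cowan and Katehakis (2015) attain it for general scores, assuming continuity of both the score and the optimal constant. Optimality results for Thompson sampling cover CVaR (Baudry et al., 2021), continuous and dominant functionals (Chang and Tan, 2022), and continuous functionals (Chang, 2026). Kagrecha et al. (2020) and Chen et al. (2022) obtain logarithmic regret under threshold constraints. These works give sufficient conditions on the criterion.

The closest characterisation is in the preprint arXiv:2612.15875, Section 7.3. It fixes the mean as the criterion and asks which reward classes admit an optimal policy. We fix a well-behaved class and vary the criterion. Our obstruction from ties cannot occur for the mean (Remark 2).

Several ingredients come from earlier work. Separating hypotheses by $F_\sigma$ sets is the idea of Dembo and Peres (1994), following Cover (1973). Our condition for sublinear regret adapts it. Kleinberg and Slivkins (2010) prove a topological dichotomy, including a barely superlogarithmic rate, for metric spaces of arms. Condition (C1) below is a weak continuity property of the kind studied by Campbell and Walker (1990). Estimating a leader and then verifying it follows Graves and Lai (1997). For a known threshold on the mean, bounded regret is already known (Bubeck et al., 2013; Garivier et al., 2019; Michel et al., 2023).

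### 1.2 Contributions

- **A lower bound from ties:** We identify exactly when tied distributions must be added to the alternatives in the classical bound, and attain the resulting constant (Theorems 1 and 2).
- **A complete classification:** We characterise the criteria that admit bounded, logarithmic, asymptotically optimal and sublinear regret (Theorem 3). No continuity or measurability of the criterion is assumed.
- **Consequences for risk-constrained bandits:** We settle the proposed extension for strictly increasing $f$ and $g$. We also show that two lower bounds of Chang et al. (2020) fail under their separate notions of consistency.

Section 2 sets up the problem and Section 3 describes the policy. Sections 4 and 5 state the results and outline the proofs. Section 6 gives examples and Section 7 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

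For probability laws $x,y$ on $\mathbb R$, let $\|x-y\|$ be the supremum distance between their distribution functions. Products carry the maximum metric. The distance to the empty set is $\infty$, and we set $1/0=\infty$ and $1/\infty=0$.

**Definition 1.** A family $\Theta$ of laws is *regular* if it is a countable union of compact sets and $\mathrm{KL}(\cdot,\cdot)$ is finite and continuous on $\Theta^2$.

The Gaussian family $\{\mathcal N(\mu,\sigma^2):\mu\in\mathbb R,\ 0<\sigma\le\sigma_{\max}\}$ is regular, with or without the variance bound. Its topology is that of the parameters $(\mu,\sigma)$. Throughout, $\Theta$ is regular and $K\ge2$.

An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of one. In $\Theta$ and $\Theta^2$, the $F_\sigma$ sets are exactly the countable unions of compact sets. Write $\mathrm{KL}(z,L)=\inf_{y\in L}\mathrm{KL}(z,y)$. By continuity and Pinsker's inequality, this vanishes if and only if $z\in\overline L$.

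**Definition 2.** A *criterion* is a complete and transitive relation $\preceq$ on $\Theta$. We write $x\prec y$ if $x$ is strictly better than $y$, and $x\sim y$ if they are tied. A class of tied laws is a *level*. Put
$$P_x=\{y:y\prec x\},\qquad S_x=\{y:y\preceq x\}.$$
The criterion is *lower semicontinuous* if every $S_x$ is closed.

Every risk measure $\rho$ defines a criterion, with smaller values being better. In an instance $\nu\in\Theta^K$, arm $i$ is *optimal* if $\nu_i\preceq\nu_j$ for all $j$. Let $\nu^*$ be the law of any optimal arm, and let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds. Policies may be randomised and do not know the horizon.

**Definition 3.** The *regret* is $R_n=\sum_{i\text{ non-optimal}}\mathbb E_\nu[T_{i,n}]$. A rate is *achievable* if one policy attains it on every instance, with constants that may depend on the instance. A policy is *consistent* if $R_n=o(n^a)$ for every instance and every $a>0$.

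Weighting the arms by positive gaps does not change any rate, and we state all constants arm by arm. The classical bound says that, for a consistent policy and a non-optimal arm $i$,
$$\liminf_{n\to\infty}\frac{\mathbb E_\nu[T_{i,n}]}{\log n}\ge\frac1{\mathrm{KL}(\nu_i,P_{\nu^*})}.\tag{1}$$
A policy is *asymptotically optimal* if, on every instance, $R_n=O(\log n)$ and each ratio in (1) converges to the right-hand side.

Our results involve four conditions.

- **(C0)** The relation $\prec$ is contained in an $F_\sigma$ set $H\subseteq\Theta^2$ that is disjoint from its transpose $H^\top$.
- **(C1)** $\overline{P_x}\subseteq S_x$ for every $x$.
- **(C2)** Every $S_x$ is $F_\sigma$.
- **(C3)** Every $S_x$ is $G_\delta$.

A lower semicontinuous criterion satisfies (C1)–(C3).

## 3 The Certified Knockout Algorithm

The policy stores a list of samples for each arm. To *read* $s$ samples from arm $i$, it pulls the arm until the list has at least $s$ entries. It then forms the empirical law $\hat F_{i,s}$ of the first $s$ entries.

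Given a compact set $H\subseteq\Theta^2$ and a radius $\delta$, arm $i$ *beats* arm $j$ if their estimates satisfy $\operatorname{dist}((\hat F_i,\hat F_j),H)\le\delta$. A *knockout* scans its participants in order, and replaces the current holder whenever the next arm beats it.

**Definition 4.** A *certificate* is a compact set $Z\subseteq\Theta^2$ together with a number $\eta>0$ such that
$$\eta\,\mathrm{KL}(z,y)>1\qquad\text{whenever }(x,z)\in Z\text{ and }y\prec x.$$

Informally, $\eta\log n$ samples that resemble $z$ rule out every law better than $x$.

Let $B=\{x:P_x=\emptyset\}$ be the best level, which may be empty. The algorithm applies when $\prec$, $B$ and $B^c$ are all $F_\sigma$. Its inputs are a sequence of certificates $(Z_l,\eta_l)$ and increasing compact sets $H_k\uparrow{\prec}$, $B_k\uparrow B$ and $B'_k\uparrow B^c$.

Put $\delta_m=m^{-1/8}$. Let $k(m)$ be the largest $k\le m$ with the following properties.

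- **(a)** Both $\operatorname{dist}(H_k,H_k^\top)$ and $\operatorname{dist}(B_k,B_k')$ exceed $2\delta_m$.
- **(b)** $\sqrt m\le\lceil\eta_lm\rceil\le m^2$ for all $l\le k$.
- **(c)** For all $l\le k$ and $(y,x)\in H_k$, the empirical law $\hat F$ of $\lceil\eta_lm\rceil$ samples from $y$ satisfies
$$\mathbb P\big(\operatorname{dist}((x,\hat F),Z_l)\le2\delta_m\big)\le e^{-m}m^{-3}.$$

If there is no such $k$, put $k(m)=0$ and take the sets with index $0$ to be empty. Knockouts in epoch $m$ use $H_{k(m)}$ and $\delta_m$.

**Algorithm 1 (Certified Knockout).** In epoch $m=1,2,\dots$:

1. If $m>1$, read $m^2$ samples from arm $J_{m-1}$. If the estimate is within $\delta_m$ of $B_{k(m)}$, set $J_m=J_{m-1}$ and go to Step 5.
2. Read $\lceil\sqrt m\rceil$ samples from every arm, and let the leader $j$ be the knockout winner. Read $m^2$ samples from $j$.
3. For each $i\ne j$, try the certificates $l\le k(m)$ in increasing order of $\eta_l$, reading $s=\lceil\eta_lm\rceil$ samples from $i$. Discard $i$ for this epoch as soon as $\operatorname{dist}((\hat F_{j,m^2},\hat F_{i,s}),Z_l)\le\delta_m$.
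4. Read $m^2$ samples from each remaining arm, including $j$. Let $J_m$ be the knockout winner among them.
5. Pull $J_m$ for $\lceil e^m\rceil$ rounds, without storing the samples.

## 4 Regret Bounds and Lower Bounds

The set of alternatives that governs the optimal constant is
$$Q_x=\begin{cases}P_x&\text{if }S_x\text{ is }G_\delta,\\ S_x&\text{otherwise.}\end{cases}$$

**Theorem 1 (Upper Bound).** *Assume (C1) and (C2). There is a policy such that, on every instance, $R_n=O(\log n)$ and every non-optimal arm satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E_\nu[T_{i,n}]}{\log n}\le\frac1{\mathrm{KL}(\nu_i,Q_{\nu^*})}.$$
*The same policy has $R_n=O(1)$ whenever $Q_{\nu^*}=\emptyset$.*

**Theorem 2 (Lower Bound).** *For any criterion, any consistent policy and any laws $q\prec z$,*
$$\sup_{x\sim q}\ \liminf_{n\to\infty}\frac{\mathbb E_{(z,x,\dots,x)}[T_{1,n}]}{\log n}\ge\frac1{\mathrm{KL}(z,Q_q)}.$$

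**Remark 1.** Under (C1) and (C2), the two theorems give the exact worst-case constant over each level, and one policy attains it for all levels and all $z$.

Suppose that $S_q$ is not $G_\delta$. Then it is not closed, so we may take $z\in\overline{S_q}\setminus S_q$. On the instances in Theorem 2, the right-hand side of (1) has a single value, which is finite by (C1). Yet Theorem 2 says that the supremum is infinite. No consistent policy is therefore within a constant factor of (1).

Nevertheless, on any one prescribed instance, some consistent policy attains (1); see the end of Appendix A. So no consistent policy is best on all instances.

**Remark 2.** If $\rho$ is a pointwise limit of continuous functions, every set $\{\rho\le r\}$ is $G_\delta$. The mean is such a limit, by truncation. Hence $Q_x=P_x$ in risk-neutral problems.

**Theorem 3 (Classification).** *For every criterion, the following hold.*

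1. *Regret $O(1)$ is achievable if and only if there are at most two levels and (C2) and (C3) hold. Otherwise, even $o(\log n)$ is not achievable.*
2. *Regret $O(\log n)$ is achievable if and only if (C1) and (C2) hold. Equivalently, ties can be broken so that the criterion becomes lower semicontinuous.*
3. *An asymptotically optimal policy exists if and only if (C1), (C2) and (C3) hold.*
4. *Regret $o(n)$ is achievable if and only if (C0) holds. In that case, $O(\omega(n)\log n)$ is achievable for every prescribed sequence $\omega(n)\to\infty$.*

**Remark 3.** Only four optimal rates occur. No criterion has optimal rate $\log\log n$, $\log^2n$ or $\sqrt n$ in the sense of Definition 3. The class of a criterion does not depend on $K$.

## 5 Proof Outline

The proof of (1) replaces a bad arm by a strictly better law $y$. A law $y$ that merely ties with the optimal law $x$ seems useless, since the policy may then play either arm.

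The policy cannot, however, resolve these ties arbitrarily. Fix $y$, and consider the laws $x$ that it plays more than $O(n^\varepsilon)$ times against $y$. Expected pull counts are continuous in the instance, so these laws form a $G_\delta$ set. Consistency places this set between $P_y$ and $S_y$. If $S_y$ is not $G_\delta$, some $x\sim y$ is left out. The policy treats $y$ as strictly better than this $x$, so $y$ becomes a valid alternative.

For the upper bound, we split the levels at which (C3) fails into countably many pieces. For the resulting criterion, countably many certificates cover all instances at nearly optimal cost. Algorithm 1 activates them slowly enough that their errors are summable.

## 6 Examples

Write the Gaussian CVaR as $c=a\mu+b\sigma$ with $a,b>0$. The definition of CVaR gives $a=1$, whereas Chang et al. (2020) use $a=\alpha/(1-\alpha)$. Our statements about $c$ hold for both.

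An arm is *feasible* if $c\le\tau$, and an instance is feasible if it has a feasible arm. The three regrets of Chang et al. are gap-weighted pull counts:

- On a feasible instance, *infeasibility regret* counts the infeasible arms.
- On a feasible instance, *suboptimality regret* counts the feasible arms whose mean is not the smallest among feasible arms.
- On an infeasible instance, *risk regret* counts the arms whose CVaR is not the smallest.

The criterion that combines all three is lower semicontinuous, so Theorem 1 applies to it. Part 2 of their Theorem 4 asserts logarithmic lower bounds on the first two regrets, assuming consistency only for the regret in question. That hypothesis is too weak.

**Corollary 1.**

1. *One policy has bounded infeasibility regret on every feasible instance. On every infeasible instance, its risk regret has the smallest leading constant possible for a risk-consistent policy.*
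2. *There is a suboptimality-consistent policy whose suboptimality regret is bounded on every feasible instance that contains an infeasible arm.*

The second policy deliberately seeks out infeasible arms. It shows why the joint consistency assumed by Kagrecha et al. (2020) is needed.

**Corollary 2.** *Let $\rho=f(\mu)+g(\sigma^2)$, with $f$ and $g$ strictly increasing. If both are left-continuous, an asymptotically optimal policy exists. Otherwise, $O(\log n)$ is not achievable, but every rate $O(\omega(n)\log n)$ with $\omega(n)\to\infty$ is.*

Every case of Theorem 3 occurs for Gaussian arms, as Table 1 shows. There, $B_E=\{c<\tau\}\cup\{c=\tau,\ \sigma\in E\}$. To *prefer* a set means to use two levels, with that set as the better one.

| Criterion | Best rate | Asymptotically optimal policy? |
|---|---|---|
| Prefer $\{c\le\tau\}$ | bounded | yes |
| Least mean subject to $c\le\tau$, else least $c$ | $\log n$ | yes |
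| Prefer $B_{\mathbb Q}$ | $\log n$ | no, and the bound (1) is zero |
| Least mean subject to $c<\tau$, else least $c$ | barely above $\log n$ | no |
| Prefer $B_{\mathbb R\setminus\mathbb Q}$ | barely above $\log n$ | no, and the bound (1) is zero |
| $f(\mu)+\sigma^2$, for the bijection $f(\mu)=\mu+2\cdot\mathbf 1\{\mu\in\mathbb Q\}$ | linear | no |

*Table 1: Gaussian criteria in each class.*

Outside the Gaussian family, Theorem 2 applies to a natural risk constraint.

**Corollary 3.** *Let $\Theta$ consist of the densities proportional to $e^{-V(|t|)}$, where $V$ is absolutely continuous, $V(0)=0$ and $1\le V'(t)\le1+t$. Prefer the sub-Gaussian laws. Then $O(\log n)$ is achievable, and the bound (1) is zero on every instance.*

*However, fix any consistent policy, any $z\in\Theta$ that is not sub-Gaussian, and any $M$. There is a sub-Gaussian $x\in\Theta$ such that $R_n\ge M\log n$ on $(z,x,\dots,x)$ for all large $n$.*

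## 7 Conclusion

Logarithmic regret on Gaussian bandits extends exactly to the criteria that become lower semicontinuous after breaking ties. Tightness of the classical constant needs one further condition. When that condition fails, tied distributions enter the lower bound.

These results are asymptotic and hold instance by instance. Algorithm 1 is an existence proof, and we claim neither efficiency nor good finite-time behaviour for it. Partial rankings, such as mean–CVaR Pareto dominance, are not covered by the classification.

# Supplementary Material

## A Proof of Theorem 1

We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). The empirical law of $s$ independent samples from $x$ satisfies
$$\mathbb P(\|\hat F_s-x\|>\delta)\le2e^{-2s\delta^2}.\tag{2}$$

**Lemma 1.** *Consider a knockout with $\operatorname{dist}(H,H^\top)>2\delta$. Suppose that every estimate is within $\delta$ of its law, and that $(\nu_i,\nu_j)\in H$ whenever $\nu_i\prec\nu_j$. Then the winner is a best participant.*

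*Proof.* If $\nu_i\prec\nu_j$, then $i$ beats $j$. Arm $j$ does not beat $i$, since otherwise $(\nu_j,\nu_i)\in H^\top$ would be within $2\delta$ of $H$. So the first best participant becomes the holder, and only another best participant can replace it. ∎

**Lemma 2.** *Let $(Z,\eta)$ be a certificate and let $H\subseteq{\prec}$ be compact. There are $\delta>0$, $\gamma>1$ and $N$ such that, for all $(y,x)\in H$ and $s\ge1$,*
$$\mathbb P_y\big(\operatorname{dist}((x,\hat F_s),Z)\le\delta\big)\le Ne^{-\gamma s/\eta}.$$

*Proof.* We may assume that both sets are nonempty. To each $w=(y,x,x',z)\in H\times Z$ we assign a radius $r_w>0$ and a number $\gamma_w>1$.

If $x\ne x'$, take $3r_w<\|x-x'\|$ and $\gamma_w=2$.

If $x=x'$, then $\mathrm{KL}(z,y)>1/\eta$. The Donsker–Varadhan formula expresses $\mathrm{KL}(z,y)$ as the supremum of $\int\phi\,dz-\log\int e^\phi dy$ over bounded measurable $\phi$. By approximation in $L^1(z+y)$, step functions suffice. So there are a step function $\phi$ and numbers $\beta$ and $\gamma_w>1$ with
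$$\log\int e^\phi dy+\gamma_w/\eta<\beta<\int\phi\,dz.$$
Integrals of step functions are continuous for $\|\cdot\|$. Choose $r_w$ so that these inequalities persist for all laws within $r_w$ of $y$ and within $2r_w$ of $z$, respectively. Chernoff's bound then gives
$$\mathbb P_{y_0}(\|\hat F_s-z\|\le2r_w)\le e^{-\gamma_ws/\eta}\qquad\text{if }\|y_0-y\|\le r_w.\tag{3}$$

Cover $H\times Z$ by $N$ open balls with centres $w$ and radii $r_w$. Let $\delta$ and $\gamma$ be the smallest $r_w$ and $\gamma_w$ among these centres.

Fix $(y_0,x_0)\in H$, and suppose that $(x_0,\hat F_s)$ is within $\delta$ of some $(x_1,z_1)\in Z$. The point $(y_0,x_0,x_1,z_1)$ lies in one of the balls, say the one centred at $w=(y,x,x',z)$. Then $\|x-x'\|\le3r_w$, which forces $x=x'$. Also $\|y_0-y\|\le r_w$ and $\|\hat F_s-z\|\le2r_w$. A union bound over such centres, using (3), completes the proof. ∎

For each fixed $k$, properties (a)–(c) hold for all large $m$. Property (a) holds because disjoint compact sets have positive distance, (b) is immediate, and (c) follows from Lemma 2. Hence $k(m)\to\infty$.

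**Lemma 3.** *On every instance, Algorithm 1 has the following properties.*

1. *$R_n=O(\log^2n)$.*
2. *Let $i$ be non-optimal. Suppose that for each optimal $j$ there is an $l$ with $(\nu_j,\nu_i)\in Z_l$ and $\eta_l\le\eta$. Then $\mathbb E[T_{i,n}]\le\eta\log n+O(1)$.*
3. *If $\nu^*\in B$, then $R_n=O(1)$.*

*Proof.* We may regard the sample lists as i.i.d. sequences drawn in advance. Choose $m_0\ge2$ such that, for $m\ge m_0$, every strictly ordered pair of arm laws lies in $H_{k(m)}$ and every arm law lies in $B_{k(m)}\cup B'_{k(m)}$. For Part 2, also require that the finitely many certificates in the hypothesis have index at most $k(m)$.

Let $E_m$ be the event that $\|\hat F_{i,m^2}-\nu_i\|\le\delta_m$ for all $i$. Let $G_m\subseteq E_m$ be the event that this bound holds for all arms and all sample sizes in $[\sqrt m,m^2]$. By (2),
$$\mathbb P(E_m^c)\le2Ke^{-2m^{7/4}},\qquad\mathbb P(G_m^c)\le2Km^2e^{-2m^{1/4}}.$$

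*Pulls in Step 5.* Let $p_m$ be the probability that $J_m$ is non-optimal, and fix an optimal arm $i^*$. Take $m\ge m_0$ and suppose that $E_m$ holds. The test in Step 1 passes exactly when $\nu_{J_{m-1}}\in B$, and then $J_m$ is optimal. Otherwise, by Lemma 1, $J_m$ is a best remaining arm.

So if $J_m$ is non-optimal, the leader $j$ is non-optimal and $i^*$ has been discarded. For some $l\le k(m)$, this implies
$$\operatorname{dist}\big((\nu_j,\hat F_{i^*,\lceil\eta_lm\rceil}),Z_l\big)\le2\delta_m.$$
Property (c) and a union bound over $j$ and $l$ give
$$p_m\le2Ke^{-2m^{7/4}}+Ke^{-m}m^{-2}.$$
Thus $\sum_m\lceil e^m\rceil p_m<\infty$, and Step 5 contributes bounded regret.

*Pulls made while reading.* Round $n$ belongs to an epoch with index at most $M=\lfloor1+\log n\rfloor$. Let $L_m\le m^2$ be the largest number of samples read from a non-optimal arm $i$ in epoch $m$. Since samples are reused, reading accounts for at most $\max_{m\le M}L_m$ pulls of this arm. This proves Part 1.

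Call epoch $m\ge m_0$ *good* if $G_m$ holds and $J_{m-1}$ is optimal. The expected contribution of all other epochs is at most
$$m_0^2+\sum_{m\ge m_0}m^2\big(\mathbb P(G_m^c)+p_{m-1}\big)<\infty.$$
In a good epoch, Step 1 does not read arm $i$, and any leader chosen in Step 2 is optimal. Under the hypothesis of Part 2, arm $i$ is discarded no later than the certificate containing $(\nu_j,\nu_i)$. Hence $L_m\le\lceil\eta m\rceil$, which proves Part 2.

If $\nu^*\in B$, every good epoch passes the test in Step 1, so $L_m=0$. This proves Part 3. ∎

**Lemma 4.** *Under (C1)–(C3), the sets $\prec$, $B$ and $B^c$ are $F_\sigma$. For each $\eta>0$, so is*
$$V_\eta=\{(x,z):\eta\,\mathrm{KL}(z,y)\ge1\text{ for all }y\prec x\}.$$

*Proof.* The set $B$ is empty or equal to some $S_x$, so (C2) and (C3) cover $B$ and $B^c$. Fix a countable base of open sets for $\Theta$. Call the level of $q$ *exceptional* if $S_q$ is not closed.

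*There are countably many exceptional levels.* For such a level, $\overline{P_q}\subseteq S_q\subsetneq\overline{S_q}$. So some basic open set meets $S_q$ and misses $P_q$. If $q\prec q'$, then $S_q\subseteq P_{q'}$, so the same open set cannot serve both levels.

*Every lower set is $F_\sigma$.* Here $L$ is a lower set if $S_x\subseteq L$ for every $x\in L$. Take a countable dense subset $L_0$ of $L$. If $L=\bigcup_{q\in L_0}S_q$, apply (C2). Otherwise some $x\in L$ has $L_0\subseteq P_x$. Then $L\subseteq\overline{P_x}\subseteq S_x\subseteq L$, and (C2) applies again.

*The relation $\prec$.* For a basic open set $U$, let $L_U$ be the lower set $\{x:x\prec u\text{ for all }u\in U\}$. Then
$${\prec}\;=\bigcup_U(L_U\times U)\ \cup\bigcup_{q\text{ exceptional}}(S_q\times S_q^c).$$
Each set on the right is contained in $\prec$. Conversely, let $x\prec y$. If $S_x$ is closed, some basic $U$ contains $y$ and misses $S_x$, so $x\in L_U$. If not, the level of $x$ is exceptional. The union is countable and its terms are $F_\sigma$.

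*The set $V_\eta$.* Put $\Lambda_y=S_y$ if $S_y$ is closed, and $\Lambda_y=\overline{P_y}$ otherwise. This is a closed set with $P_y\subseteq\Lambda_y\subseteq S_y$. Therefore
$$W_\eta=\bigcap_{y\in\Theta}\{(x,z):x\in\Lambda_y\ \text{ or }\ \eta\,\mathrm{KL}(z,y)\ge1\}$$
is a closed subset of $V_\eta$. If $(x,z)\in V_\eta\setminus W_\eta$, then $x\in S_y\setminus\Lambda_y$ for some $y$. So $x\sim y$, and this level is exceptional. It follows that
$$V_\eta=W_\eta\cup\bigcup_{q\text{ exceptional}}S_q\times\{z:\eta\,\mathrm{KL}(z,y)\ge1\text{ for all }y\prec q\}.$$
The second factors are closed, so $V_\eta$ is $F_\sigma$. ∎

**Proof of Theorem 1.** First suppose that (C3) also holds. For every pair of rationals $0<\eta<\eta'$, write $V_\eta$ as a countable union of compact sets and pair each of them with $\eta'$. These pairs form a countable family of certificates. Run Algorithm 1 with this family.

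Let $i$ be non-optimal. By (C1), $d=\mathrm{KL}(\nu_i,P_{\nu^*})>0$. If $\eta>1/d$, then $(\nu_j,\nu_i)\in V_\eta$ for every optimal $j$. Lemma 3 gives $\mathbb E[T_{i,n}]\le\eta'\log n+O(1)$, and we let $\eta'\downarrow1/d$. Part 3 of that lemma gives bounded regret when $P_{\nu^*}=\emptyset$.

In general, *split* each level $q$ for which $S_q$ is not $G_\delta$, as follows. By (C1) and (C2), there are closed sets $F_k\uparrow S_q$ with $\overline{P_q}\subseteq F_1$. Rank each $x\sim q$ by the first $k$ for which $x\in F_k$, and leave all other comparisons unchanged.

For the refined criterion, $S'_x=F_k$ is closed when $x$ has rank $k$ in a split level. At all other levels, $S'_x=S_x$ and $P'_x=P_x$. The refined criterion therefore satisfies (C1)–(C3), and $P'_x\subseteq Q_x$ for all $x$. Non-optimal arms remain non-optimal. Applying the first case to the refined criterion proves the theorem. ∎

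For the last claim of Remark 1, fix an instance and an optimal law $x$ in it. If the level of $x$ is split, choose $F_1=\overline{P_x}\cup\{x\}$. Then $x$ remains optimal and $P'_x=P_x$, so the policy attains (1) on this instance.

## B Proof of Theorem 2

We use the following inequality of Garivier et al. (2019). For instances $\nu,\nu'$ and any $[0,1]$-valued function $Y$ of the first $n$ rounds,
$$\sum_i\mathbb E_\nu[T_{i,n}]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}(\mathbb E_\nu Y,\mathbb E_{\nu'}Y),$$
where $\mathrm{kl}$ is the Bernoulli divergence.

Take $Y=T_{1,n}/n$ and write $g_n(z,x)=\mathbb E_{(z,x,\dots,x)}[T_{1,n}]$. Since $\mathrm{kl}(p,p')\ge2(p-p')^2$, each $g_n$ is continuous on $\Theta^2$. Since $\mathrm{kl}(p,p')\ge(1-p)\log\frac1{1-p'}-\log2$, we also have
$$g_n(z,x)\,\mathrm{KL}(z,y)\ge\Big(1-\frac{g_n(z,x)}n\Big)\log\frac n{n-g_n(y,x)}-\log2.$$

Put $u(z,x)=\liminf_ng_n(z,x)/\log n$. Along any subsequence on which this ratio is bounded, $g_n(z,x)/n\to0$. Hence, for all $x,y,z$ and $\varepsilon\in(0,1)$,
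$$n-g_n(y,x)=O(n^\varepsilon)\quad\Longrightarrow\quad u(z,x)\ge\frac{1-\varepsilon}{\mathrm{KL}(z,y)}.\tag{4}$$
For a consistent policy and $y\prec x$, the hypothesis holds for every $\varepsilon$. Thus
$$u(z,x)\ge1/\mathrm{KL}(z,P_x)\qquad\text{for all }z,x.\tag{5}$$
This holds whether or not arm 1 is optimal. It proves the theorem when $S_q$ is $G_\delta$.

Suppose that $S_q$ is not $G_\delta$. Fix $y\sim q$ and $\varepsilon\in(0,1)$, and define
$$G=\bigcap_{k\ge1}\bigcup_{n\ge1}\{x:n-g_n(y,x)>kn^\varepsilon\}.$$
This set is $G_\delta$, by continuity of $g_n$.

If $y\prec x$, consistency gives $n-g_n(y,x)=o(n^\varepsilon)$, so $x\notin G$. If $x\prec y$, it gives $g_n(y,x)=o(n)$, so $x\in G$. Therefore $P_q\subseteq G\subseteq S_q$.

The second inclusion is strict, because $S_q$ is not $G_\delta$. Any $x\in S_q\setminus G$ is tied with $q$ and satisfies the hypothesis of (4). Letting $\varepsilon\downarrow0$ gives
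$$\sup_{x\sim q}u(z,x)\ge1/\mathrm{KL}(z,y).$$
By (5), the same bound holds for $y\prec q$. Taking the supremum over $y\in S_q$ completes the proof. ∎

## C Proof of Theorem 3

**Part 2.** Theorem 1 gives sufficiency. Conversely, suppose that a policy has $R_n=O(\log n)$ on every instance.

If $z\in\overline{P_x}$, then $u(z,x)=\infty$ by (5). Arm 1 must therefore be optimal in $(z,x,\dots,x)$, so $z\in S_x$. This is (C1).

For (C2), we need only consider a set $S_q$ that is not closed. Take $z\in\overline{S_q}\setminus S_q$. If $x\in S_q$, then $x\prec z$, so $g_n(z,x)=O(\log n)$. If $x\notin S_q$, then $S_q\subseteq P_x$, so $u(z,x)=\infty$. Consequently
$$S_q=\bigcup_{k\ge1}\bigcap_{n\ge2}\{x:g_n(z,x)\le k\log n\},$$
which is $F_\sigma$.

Under (C1) and (C2), splitting every level as in Appendix A gives a lower semicontinuous refinement. Conversely, Theorem 1 applied to any such refinement gives logarithmic regret for the original criterion.

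**Part 3.** Sufficiency follows from Theorem 1 and (1). Conditions (C1) and (C2) are necessary by Part 2. If they hold and $S_q$ is not $G_\delta$, take $z\in\overline{S_q}\setminus S_q$. An asymptotically optimal policy would have $u(z,x)=1/\mathrm{KL}(z,P_q)<\infty$ for every $x\sim q$. This contradicts Theorem 2, since $\mathrm{KL}(z,S_q)=0$.

**Part 1.** With at most two levels, every $x$ has $P_x=\emptyset$ or $S_x=\Theta$, so (C1) holds. Under (C2) and (C3), any instance with a non-optimal arm has $Q_{\nu^*}=\emptyset$. Theorem 1 then gives bounded regret.

Conversely, suppose that $o(\log n)$ is achievable. Laws $y\prec x\prec z$ would give $u(z,x)\ge1/\mathrm{KL}(z,y)>0$, so there are at most two levels. Part 2 gives (C2). If some $S_q$ were not $G_\delta$, Theorem 2 with any $z\notin S_q$ would give an instance with regret at least a positive multiple of $\log n$.

**Part 4.** Given a policy with $R_n=o(n)$ on every instance, put
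$$H=\bigcup_{k\ge1}\bigcap_{n\ge k}\{(x,y):g_n(x,y)\ge2n/3,\ g_n(y,x)\le n/3\}.$$
This set is $F_\sigma$, contains $\prec$, and is disjoint from its transpose. So (C0) holds.

Conversely, take compact sets $H_k\uparrow H$, with $H$ as in (C0). We may assume that $\omega$ is nondecreasing and at least $1$. Redefine $\delta_m=\omega(\lceil e^{m-1}\rceil)^{-1/2}$. Let $k(m)$ be the largest $k\le m$ with $\operatorname{dist}(H_k,H_k^\top)>2\delta_m$, where $H_0=\emptyset$. Then $k(m)\to\infty$.

In epoch $m$, read $\lceil m/\delta_m^2\rceil$ samples from every arm and pull the knockout winner $\lceil e^m\rceil$ times. By (2) and Lemma 1, for large $m$ the winner is non-optimal with probability at most $2Ke^{-2m}$. These pulls therefore contribute bounded regret. By round $n$, reading has used at most $K\big(1+(1+\log n)\omega(n)\big)$ pulls. ∎

## D Proofs for Section 6

We use the fact that semialgebraic sets and their complements are $F_\sigma$.

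**Corollary 1.** For Part 1, apply Theorem 1 to the continuous function $\rho=\max\{c-\tau,0\}$. On a feasible instance, $Q_{\nu^*}=\emptyset$. On an infeasible instance with smallest CVaR $c^*$, the constant for a non-optimal arm $i$ is $1/\mathrm{KL}(\nu_i,\{c<c^*\})$.

Risk-consistency alone yields the bound (1) with alternatives restricted to $\{\tau<c<c^*\}$, since these keep the instance infeasible. The two infima agree. To see this, join $\nu_i$ to any $y$ with $c(y)\le\tau$ by a segment in the natural parameters. The segment stays in $\Theta$ and meets $\{\tau<c<c^*\}$. Along it, $\mathrm{KL}(\nu_i,\cdot)$ is convex and minimal at $\nu_i$, hence nondecreasing.

For Part 2, make the infeasible laws the best level and rank the feasible laws by their means. The sets $\prec$ and $B$ are semialgebraic, so Algorithm 1 can be run with empty certificates. Every arm counted by suboptimality regret is non-optimal for this criterion. Parts 1 and 3 of Lemma 3 give the claim. ∎

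**Corollary 2.** If $f$ and $g$ are left-continuous, then $\rho$ is lower semicontinuous and Theorem 3 applies.

Suppose instead that $J=f(\mu)-f(\mu-)>0$ at some $\mu$. Choose a continuity point $v$ of $g$, and $v'<v$ with $0<g(v)-g(v')<J$. Then $x=\mathcal N(\mu,v')$ is strictly better than $z=\mathcal N(\mu,v)$. However, $\mathcal N(\mu-1/k,v)\prec x$ for all $k$, so $z\in\overline{P_x}$ and (C1) fails. The case of $g$ is symmetric.

Finally, $\{\rho<r\}$ and $\{\rho>r\}$ are countable unions of products of intervals. Hence ${\prec}=\bigcup_{r\in\mathbb Q}\{\rho<r\}\times\{\rho>r\}$ is $F_\sigma$, and (C0) holds. ∎

**Table 1.**

- The first two criteria are lower semicontinuous. The first has two levels and the second has more.
- The set $B_{\mathbb Q}$ is $F_\sigma$. It is not $G_\delta$, because its trace on the line $\{c=\tau\}$ is a copy of the rationals in an interval.
- The fourth criterion is semialgebraic, so it satisfies (C0). Take $z$ with parameters $(\mu,\sigma)$ on the line $\{c=\tau\}$, and $x$ with parameters $(\mu+\varepsilon,\sigma/2)$. For small $\varepsilon>0$ we have $z\in\overline{P_x}\setminus S_x$, so (C1) fails.
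- The set $B_{\mathbb R\setminus\mathbb Q}$ is not $F_\sigma$, so (C2) fails. Its complement is $F_\sigma$, so the reversed criterion admits logarithmic regret and satisfies (C0). Condition (C0) is invariant under reversal.
- For the last criterion, suppose that $H$ witnesses (C0), and fix $\sigma$. The set of $\mu\in[0,1]$ with $(\mathcal N(\mu,\sigma^2),\mathcal N(\sqrt2,\sigma^2))\in H$ would be $F_\sigma$. But it consists exactly of the irrationals in $[0,1]$, which contradicts Baire's theorem. ∎

**Corollary 3.** By the Arzelà–Ascoli theorem, the admissible functions $V$ form a compact set under locally uniform convergence. Since $t\le V(t)\le t+t^2/2$, dominated convergence shows that the law depends continuously on $V$, and that $\mathrm{KL}$ is finite and continuous. The law determines $V$, so $\Theta$ is compact and regular.

The sub-Gaussian laws form the set $B=\bigcup_k\{x:\int e^{t^2/k}\,x(dt)\le2\}$, which is $F_\sigma$ by Fatou's lemma. Continuing any $V$ beyond a large point with slope $1+t$ gives a law in $B$. Continuing it with slope $1$ gives a law outside $B$. So both $B$ and $B^c$ are dense.

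If $B$ were $G_\delta$, then $B$ and $B^c$ would be disjoint dense $G_\delta$ sets, contradicting Baire's theorem. Thus (C1) and (C2) hold and (C3) fails. Theorem 1 gives the upper bound. For $q\in B$ we have $P_q=\emptyset$ and $\mathrm{KL}(z,Q_q)=\mathrm{KL}(z,B)=0$, so Theorem 2 gives the lower bound. ∎
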